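# Cross-Ratios as an Obstruction to Alternating Minimization in Low Rank ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating minimization (AM) for a ReLU classifier with factored hidden weights $RP$ updates the projection $P$ and the $H\times J$ matrix $R$ in turn. I ask which part of the network it can fail to train when every block is minimized exactly and the factors are rebalanced in each cycle. The answer is the projective shape of the rows of $R$. For any data, limit points are stationary in all directions tangent to this shape. They are therefore stationary if $J=1$, or if $H\le J+1$ and the rows are in general position. This threshold is sharp. Let $J\ge2$ and $H\ge J+2$, let a generic teacher network assign at least three class labels, and let the inputs carry weak Gaussian noise whose dimension is a large multiple of the sample size. For small weight decay, with probability tending to one, the shape is exactly conserved once the objective is within $\varepsilon$ of its minimum. Here $\varepsilon>0$ does not depend on the sample size or the dimension. From almost every start in that sublevel set, no limit point is Clarke stationary.

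**Keywords:** neural networks, low rank weights, alternating minimization, non-smooth optimization, cross-ratio, Clarke stationarity.

**AMS subject classifications:** 90C26, 49J52, 65K10, 68T07.

## 1 Introduction

In brain wave classification, feature vectors are long and recordings are short. Sheen [14] proposed for this setting a network that projects the input onto $J$ learned directions before applying $H$ rectified linear units (ReLU). With $C$ classes he takes $J=C-1$ and $H=2J$. He trains the network by alternating minimization (AM), with no step size.

The matrices $R$ and $P$ of this model sit inside the same ReLU, so they share its kinks. A point can then be optimal in each matrix separately while a joint move lowers the objective. On the other hand, the model has many symmetries, which turn some moves of $R$ into moves of $P$. *What is left untrained once these symmetries are used?* To separate this question from the weakness of single coordinate updates, I let AM minimize each whole block globally.

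The paper has three results.

1. *For any data, only the projective shape of the rows of $R$ can obstruct stationarity* (Theorem 2.1). For $H>J$ rows in general position, the shape has $(J-1)(H-J-1)$ degrees of freedom. For the architecture of [14] this number is $(C-2)^2$. It is zero for two classes, and for three classes the one degree of freedom is the cross-ratio of four lines.
2. *If $C\ge3$, $J\ge2$ and $H\ge J+2$, the obstruction occurs on random data* (Theorem 3.1). The data come from a generic teacher with weak noise in many dimensions, and the weight decay is small. Near the minimum value, AM conserves the shape exactly, and almost every start there leads only to non-stationary limit points.
3. *For linearly independent inputs and rows in general position, an explicit joint move escapes from each non-stationary limit point* (Proposition 2.2).

The mechanism resembles dry friction. The $P$ update places a positive fraction of the samples exactly on the kinks. Turning a neuron then has a first order cost, which exceeds the pull toward the optimum.

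It is classical that block descent can stall on a non-smooth function, and convergence theorems such as Tseng's [16] assume a regularity property that excludes this. Rister and Rubin [13] studied layerwise minimization of piecewise convex ReLU losses and its convergence to partial minima. Zeng et al. [18] prove convergence for lifted objectives with auxiliary variables. Theorem 2.1 of [14] asserts stationary limits for the original objective. Its last step passes from coordinatewise to joint subgradients, and Section 3.1 shows that this step fails.

Several ingredients come from elsewhere. Balanced factors appear in [5, 11, 15], and linear layers before a ReLU in [12]. Subdifferentials of factored objectives are studied in [8]. Laurent and von Brecht [9] showed the importance of kinks at minima of ReLU losses. The picture of a function that is sharp across a manifold and smooth along it is Lewis's [10]. The space of shapes is classical [6]. I know of no earlier work that identifies it as the obstruction to AM or finds the resulting threshold.

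Section 2 sets up the method and proves the results for general data. Section 3 proves the conservation law and its consequences. Section 4 collects remarks.

## 2 Low Rank Network and Block Minimization

### 2.1 Model and Algorithm

The data are $(x_m,y_m)\in\mathbb R^D\times\{1,\dots,C\}$, $m=1,\dots,n$. The parameters are $\theta=(b,W,R,P)$. Here $b\in\mathbb R^C$, the matrix $W\in\mathbb R^{C\times H}$ has columns $w_i$, the matrix $R\in\mathbb R^{H\times J}$ has rows $r_i$, and $P\in\mathbb R^{J\times D}$. I assume $H\ge J$. With $\phi(u)=\max(u,0)$, the logits and the loss at a feature $q\in\mathbb R^J$ are

$$z(q)=b+\sum_{i=1}^H w_i\,\phi(r_i\cdot q),\qquad \ell(q,y)=\log\sum_{k=1}^C e^{z_k(q)}-z_y(q).$$

The objective is

$$F(\theta)=\frac1n\sum_{m=1}^n\ell(Px_m,y_m)+\frac{\lambda_b}2|b|^2+\frac\lambda2\left(\|W\|^2+\|R\|^2+\|P\|^2\right),\tag{2.1}$$

with Frobenius norms and $0<\lambda_b\le\lambda$. For $\lambda_b=\lambda$ this is the objective (2.17) of [14] divided by $n$. Adding a constant to all entries of $b$ or of $w_i$ does not affect the loss, and the penalty is least when the entries sum to zero. I take them to sum to zero throughout.

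The function $F$ is coercive, locally Lipschitz and directionally differentiable. I call $\theta$ *stationary* if $F'(\theta;h)\ge0$ for all $h$, and *Clarke stationary* if its Clarke subdifferential contains $0$. The first property implies the second. Thus Theorem 2.1 proves the stronger property, and Theorem 3.1 denies the weaker one.

---

**Algorithm 1: Block AM.** Repeat the following cycle, breaking ties arbitrarily.

1. Replace $(b,W)$ by the minimizer of $F$ in $(b,W)$.
2. Replace $(R,P)$ by a pair with the same product and least $\|R\|^2+\|P\|^2$.
3. Replace $P$ by a global minimizer of $F$ in $P$.
4. Replace $R$ by a global minimizer of $F$ in $R$.

---

Steps 1, 3 and 4 follow the order in [14]. *Limit points* will mean limit points of the iterates at the ends of cycles.

Step 2 is one singular value decomposition, and its minimum is twice the nuclear norm of $U=RP$ [15]. Varying a minimal pair along $(Re^{t\Gamma},e^{-t\Gamma}P)$ shows that it is *balanced*: $R^TR=PP^T$. It follows that $RR^T=(UU^T)^{1/2}$ and $P^TP=(U^TU)^{1/2}$. Hence $U$ determines the Gram matrix of the rows of $R$ and the columns of $P$ together. Any two minimal pairs are therefore related by $(R,P)\mapsto(RO,O^TP)$ with $O$ orthogonal.

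### 2.2 The Shape of the Hidden Layer

The *shape* of $R$ is the set of matrices $\Delta R\Gamma$, where $\Delta$ is positive diagonal and $\Gamma\in GL_J$. Its tangent space is

$$T_R=\{\Delta R+R\Gamma:\ \Delta\text{ diagonal},\ \Gamma\in\mathbb R^{J\times J}\}.$$

The rows are in *general position* if every $J$ of them are linearly independent.

**Lemma 2.1.** *For rows in general position, $T_R$ has codimension $0$ if $H=J$, and codimension $(J-1)(H-J-1)$ if $H>J$.*

**Proof:** If $H=J$, then $R$ is invertible. Let $H>J$ and suppose $\Delta R+R\Gamma=0$. Then every row is a left eigenvector of $\Gamma$. The first $J$ rows form a basis, and $r_{J+1}$ has no zero coordinate in this basis. So $\Gamma$ is scalar, and $\dim T_R=H+J^2-1$. Subtract this from $HJ$. □

For $J\ge2$ and $H\ge J+2$, one invariant of the shape is the cross-ratio

$$\chi(R)=\frac{[13][24]}{[14][23]},\qquad [ij]=\det(r_i,r_j,r_5,\dots,r_{J+2}).\tag{2.2}$$

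It is unchanged by $R\mapsto R\Gamma$ and by nonzero scalings of the rows. On matrices in general position it is a submersion, since it is a multiple of the ratio of two independent linear forms in $r_1$.

### 2.3 Convergence Analysis

**Proposition 2.1.** *Let $\theta$ be balanced and stationary in each of the blocks $(b,W)$, $R$ and $P$. Then $F'(\theta;h)\ge0$ for every $h=(\dot b,\dot W,\dot R,\dot P)$ with $\dot R\in T_R$.*

**Proof:** Write $\dot R=\Delta R+R\Gamma$ and $\hat P=\dot P+\Gamma P$. The curve

$$\left(b+t\dot b,\ W+t\dot W,\ e^{t\Delta}Re^{t\Gamma},\ e^{-t\Gamma}(P+t\hat P)\right)$$

has tangent $h$. Since $F$ is locally Lipschitz, I may differentiate along it. By the scaling property of $\phi$, the logits on this curve are

$$b+t\dot b+\sum_i(w_i+t\dot w_i)\,e^{t\Delta_i}\,\phi\big(r_i\cdot(P+t\hat P)x\big).$$

Their right derivative at $0$ is the sum of the derivatives in the three directions $(\dot b,\dot W,0,0)$, $(0,0,\Delta R,0)$ and $(0,0,0,\hat P)$. The penalty has the same decomposition, with the extra term $\lambda\,\mathrm{tr}\big((R^TR-PP^T)\Gamma\big)=0$. The loss is smooth in the logits, so $F'(\theta;h)$ is a sum of three nonnegative block derivatives. □

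**Theorem 2.1.** *For any data, every run of Algorithm 1 is bounded. Each limit point is balanced, minimizes $F$ in each block, and satisfies the conclusion of Proposition 2.1.*

*Suppose that at a limit point $R$ has rank $J'$ and $H'$ nonzero rows. The point is stationary if $J'\le1$. It is also stationary if $H'\le J'+1$ and these rows are in general position in their span. In particular, for $J=1$ all limit points are stationary.*

*If step 2 is omitted, limit points still minimize $F$ in each block.*

**Proof:** The first part adapts the usual argument for block descent [7, 16]. The values of $F$ decrease to some $\bar F$, and coercivity bounds the iterates. Take a subsequence converging to $\bar\theta$, along which the outputs of the next steps 1 and 2 converge to $\theta'$ and $\theta''$. All three points have value $\bar F$.

Passing to the limit in step 4 shows that $\bar\theta$ is optimal in $R$. Likewise $\theta'$ is optimal in $(b,W)$. It has the same $(R,P)$ and the same value as $\bar\theta$, so strict convexity gives $\theta'=\bar\theta$.

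The factors of $\theta''$ form a minimal pair for $\bar R\bar P$, by continuity of the nuclear norm. Since $F(\theta'')=F(\bar\theta)$, so do the factors of $\bar\theta$. Thus $\bar\theta$ is balanced and is an orthogonal transform of $\theta''$. Step 3 never produces a value below $\bar F$, so $\theta''$ is optimal in $P$. By orthogonal invariance, $\bar\theta$ is too. If step 2 is omitted, take $\theta''=\theta'$.

For stationarity, note that $r_i=0$ forces $w_i=0$ by optimality in $W$. Then $\dot r_i$ has no first order effect on $F$. By balance, the range of $P$ is the span of the rows of $R$. Components of $\dot R$ orthogonal to this span also have no first order effect. The remaining directions $\dot R$ lie in $T_R$, by Lemma 2.1 applied to the nonzero rows within their span. Proposition 2.1 finishes the proof. □

### 2.4 Dragging the Features

To change the shape without crossing a kink, the features have to move with the neurons. Let $R$ be in general position. Given $q\in\mathbb R^J$, let $S$ consist of $J$ indices with the smallest values of $|r_i\cdot q|$, and let $R_S$ be the corresponding square submatrix. Define the *dragging path*

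$$q(t)=(R_S+t\dot R_S)^{-1}R_S\,q.\tag{2.3}$$

**Lemma 2.2.** *The following holds uniformly for $\|\dot R\|\le1$ and $R$ in a compact set of matrices in general position. There is $t_0>0$ such that, for $|t|\le t_0$, the first two derivatives of $q(t)$ are $O(|q|)$. Moreover, $(r_i+t\dot r_i)\cdot q(t)$ equals $r_i\cdot q$ for $i\in S$, and it has the sign of $r_i\cdot q$ for every $i$.*

**Proof:** The matrices $R_S$ are uniformly invertible. This gives the derivative bounds, and the identity for $i\in S$ is the definition of $q(t)$. For $j\notin S$,

$$|r_j\cdot q|\ge\max_{i\in S}|r_i\cdot q|\ge c|q|.$$

A change of size $O(|t||q|)$ cannot alter this sign. □

Suppose that $X=(x_1,\dots,x_n)$ has independent columns, with left inverse $X^+$. Let $Q(t)$ be the matrix of dragging paths of the features $Px_m$, and set $P(t)=P+(Q(t)-Q(0))X^+$. Then $P(t)X=Q(t)$. No activation changes along this path, so

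$$\Phi(\dot R)=\frac d{dt}F\big(b,W,R+t\dot R,P(t)\big)\Big|_{t=0}$$

is a linear form in $\dot R$.

**Proposition 2.2.** *Let the inputs be linearly independent and $R$ be in general position. If $\theta$ minimizes $F$ in $(b,W)$ and in $P$, then $\theta$ is stationary if and only if $\Phi=0$. Otherwise, dragging in the direction $-\nabla\Phi$ lowers $F$ at first order.*

**Proof:** Dragging keeps each vanishing preactivation equal to zero, and $\phi$ is locally linear at the others. Hence

$$F'(\theta;h)=\Phi(\dot R)+F'\big(\theta;(\dot b,\dot W,0,0)\big)+F'\big(\theta;(0,0,0,\dot P-P'(0))\big).$$

The last two terms are nonnegative, and they vanish for the dragging direction. □

## 3 Freezing on High Dimensional Noisy Data

### 3.1 Data Model and Main Theorem

Fix $C\ge3$, $J\ge2$ and $H\ge J+2$. A *generic teacher* is a map

$$z^*(\xi)=b^*+\sum_{i=1}^Hw_i^*\phi(u_i^*\cdot\xi),\qquad \xi\in\mathbb R^J,$$

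with three properties:

- the $u_i^*$ are in general position;
- the $w_i^*$ are pairwise linearly independent;
- $\sum_{i\in S}w_i^*u_i^{*T}\ne0$ for each nonempty set $S$.

Almost all weights qualify. Let $\nu$ be the law of $(\xi,y)$ when $\xi$ is uniform on the unit ball and $y$ is drawn from the softmax of $z^*(\xi)$.

The inputs are $x_m=(\xi_m,\zeta_m)$, with signal $|\xi_m|<1$ and noise $\zeta_m\in\mathbb R^{D-J}$. For positive parameters $\tau$ and $\eta$, I impose two conditions.

**(D1)** $\left|\frac1n\sum_mf(\xi_m,y_m)-\int f\,d\nu\right|<\tau$ for all $f$ that are bounded by $1$ and $1$-Lipschitz in $\xi$.

**(D2)** The matrix $K=(\zeta_m\cdot\zeta_{m'})/(\eta\lambda n)$ satisfies $\|K-I\|_{\rm op}<\eta^2$.

Both conditions are open in the inputs. As $n\to\infty$, (D1) holds with probability tending to one for independent samples from $\nu$. By the Gaussian singular value bounds [2], so does (D2) for independent noise

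$$\zeta_m\sim N\Big(0,\frac{\eta\lambda n}{D-J}\,I\Big),\qquad D-J\ge16\,n/\eta^4.$$

**Theorem 3.1.** *Fix a generic teacher. For every sufficiently small $\lambda>0$, and then every sufficiently small $\eta>0$, there are $\varepsilon,\tau>0$ with the following property. Take any $n$, $D$ and $\lambda_b\in(0,\lambda]$, and any data satisfying (D1) and (D2). Put*

$$F^*=\min F,\qquad\Omega=\{\theta:F(\theta)\le F^*+\varepsilon\},$$

*and run Algorithm 1 with or without step 2.*

*(a) Throughout $\Omega$ the rows of $R$ are in general position. Once a run is in $\Omega$, step 4 only rescales them by positive numbers, and the shape of $R$ never changes again.*

*(b) Exclude a Lebesgue null set of inputs. Then, for almost every start in $\Omega$, no limit point of any run is Clarke stationary.*

*(c) There is a nonempty open set of starts in $\Omega$ from which every run keeps $F>F^*+\varepsilon/2$.*

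The random inputs above have a density, so the exclusion in (b) has probability zero for them. Together, Theorems 2.1 and 3.1 show that for $C\ge3$ the condition "$J=1$ or $H\le J+1$" is sharp.

The limit points in (b) minimize $F$ in each block. The coordinate method of [14], with its nearest local minimum rule, never leaves such a point. So the stationarity conclusion of [14, Theorem 2.1] fails on these data.

This persists with the class sizes and regularization used there. Equal class sizes are obtained by choosing $b^*$ to make the classes equally likely and sampling each class separately. The regularization parameter $1$ on inputs $(n\lambda)^{-3/2}x_m$ corresponds to (2.1) with $\lambda_b=1/n$, after rescaling $(W,R,P)$. My inputs are not exactly centered, but the proof in [14] makes no use of centering.

### 3.2 Localization and Pinned Samples

Write $P=(P_0,P_1)$ according to signal and noise. Put

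$$\vartheta=(b,W,R,P_0),\qquad a_m=P_0\xi_m,\qquad q_m=Px_m.$$

For $n$-tuples of vectors, let $\langle h,h'\rangle_n=\frac1n\sum_mh_m\cdot h'_m$. The $\zeta_m$ are independent, so $P_1$ can produce any tuple $q$. Minimizing $\|P_1\|$ for given $q$ turns $F$ into

$$\mathcal E(\vartheta,q)=\frac1n\sum_m\ell(q_m,y_m)+\frac1{2\eta}\langle q-a,K^{-1}(q-a)\rangle_n+\frac{\lambda_b}2|b|^2+\frac\lambda2\|(W,R,P_0)\|^2.\tag{3.1}$$

Thus $F\ge\mathcal E$ and $\min\mathcal E=F^*$. After step 3, $F=\mathcal E$ and $q$ minimizes $\mathcal E(\vartheta,\cdot)$. Step 4 then minimizes $\mathcal E$ in $R$.

Let $\vartheta^*=(b^*,W^*,U^*,I)$, where $U^*$ has rows $u_i^*$, and put $B=\|\vartheta^*\|^2+1$. Let $\mathcal T$ be the compact set of all $\vartheta$ with $z(P_0\xi)\equiv z^*(\xi)$ and $\|(W,R,P_0)\|^2\le B$.

**Lemma 3.1.** *On $\mathcal T$, the matrix $P_0$ is invertible, $R$ is in general position, every $w_i$ is nonzero, and $(W,P_0)$ determines $R$. Given $\rho>0$, take $\lambda$ small, and then $\eta,\varepsilon,\tau$ small. Then $\mathcal E(\vartheta,q)\le F^*+\varepsilon$ implies $\mathrm{dist}(\vartheta,\mathcal T)\le\rho$.*

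**Proof:** The teacher has kinks on $H$ distinct hyperplanes. For $\vartheta\in\mathcal T$, after relabeling, this forces $P_0^Tr_i=\pm t_iu_i^*$ with $t_i>0$. Comparing jumps of the derivative gives $t_iw_i=w_i^*$. Since $\phi(-u)=\phi(u)-u$, the set $S$ of minus signs satisfies $\sum_Sw_i^*u_i^{*T}=0$, so it is empty. The $w_i^*$ are pairwise independent, so $W$ determines both the relabeling and the $t_i$. This proves the first assertion.

Let $L(\vartheta)=\int\ell(P_0\xi,y)\,d\nu$. Its minimum $L^*$ is attained exactly when $z(P_0\xi)\equiv z^*(\xi)$. Testing $F$ at $\vartheta^*$ with $P_1=0$ gives

$$F^*\le L^*+\tfrac\lambda2\|\vartheta^*\|^2+O(\tau).$$

So $\mathcal E\le F^*+\varepsilon$ bounds $(W,R,P_0)$ in terms of $\lambda$, and $\ell$ is Lipschitz in $q$ with a constant $A_\lambda$. Since $K^{-1}\succeq I/2$, the first two terms of (3.1) sum to at least

$$\frac1n\sum_m\ell(a_m,y_m)-A_\lambda^2\eta.$$

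Every class has frequency bounded below, so this also bounds $b$. Condition (D1) now lets me replace the average by $L(\vartheta)$. For small $\eta,\varepsilon,\tau$,

$$L(\vartheta)-L^*+\tfrac\lambda2\|(W,R,P_0)\|^2\le\tfrac\lambda2B.$$

Hence $\|(W,R,P_0)\|^2\le B$ and $L(\vartheta)\le L^*+\lambda B/2$. These inequalities bound $b$ independently of $\lambda\le1$. Compactness as $\lambda\to0$ gives the claim. □

Fix a compact neighborhood $\mathcal N$ of $\mathcal T$ on which $P_0$ is invertible, $R$ is in general position and every $w_i$ is nonzero. From here on, $c>0$ and the constants in $O(\cdot)$ depend only on the teacher. Constants in $O_*(\cdot)$ may also depend on $\lambda$ and $\eta$. The small parameters are chosen in the order $\rho,\lambda,\eta,\varepsilon,\tau$.

**Lemma 3.2.** *Let $\vartheta\in\mathcal N$, let $q$ minimize $\mathcal E(\vartheta,\cdot)$, and put $g=-K^{-1}(q-a)/\eta$. Then $\|q\|_n=O(1)$, and there are disjoint sets $I_1,\dots,I_H$ of samples with these properties.*

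*(i) If $m\in I_i$, then $r_i\cdot q_m=0$, $|q_m|=O(1)$, and $|r_j\cdot q_m|\ge c$ for $j\ne i$.*

*(ii) If $m\in I_i$, the gradients of $\ell(\cdot,y_m)$ at $q_m$ from the positive and negative sides of $r_i^\perp$ are $g_m+\alpha_m^+r_i$ and $g_m-\alpha_m^-r_i$, with $\alpha_m^\pm\ge c$.*

*(iii) For every $v\perp r_i$, at least $c\eta n$ indices $m\in I_i$ satisfy $|v\cdot q_m|\ge c|v|$.*

**Proof:** By optimality, $g_m$ is a Clarke subgradient of $\ell(\cdot,y_m)$ at $q_m$. Thus $|g_m|=O(1)$ and $\|q\|_n=O(1)$. Write

$$q_m=a_m-\eta g_m+e_m,\qquad e=-\eta(K-I)g.$$

By (D2), $\|e\|_n=O(\eta^3)$. Therefore $|e_m|\le\eta^2$ for all but $O(\eta^2n)$ indices, and I discard those.

Fix $i$. Choose $J-1$ points of norm $1/2$ whose images under $P_0$ span $r_i^\perp$ and avoid the other kink hyperplanes. By compactness, the independence and the distances can be bounded below uniformly on $\mathcal N$. Surround these points by balls $B_1,\dots,B_{J-1}$ of a small fixed radius.

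Let $y$ index a smallest entry of $w_i$, and let $p(q)$ be the softmax of $z(q)$. Near $P_0B_k$, the subgradients of $\ell(\cdot,y)$ have the form

$$\gamma(q)+\mu\,\kappa(q)\,r_i,\qquad\kappa(q)=w_i\cdot p(q)-(w_i)_y\ge c.$$

Here $\gamma$ is the contribution of the other neurons, and both $\gamma$ and $\kappa$ are Lipschitz. The multiplier $\mu$ is $1$ if $r_i\cdot q>0$, is $0$ if $r_i\cdot q<0$, and lies in $[0,1]$ otherwise. On $B_k$ define

$$\beta(\xi)=\frac{r_i\cdot a-\eta\,r_i\cdot\gamma(a)}{\eta\,\kappa(a)|r_i|^2},\qquad a=P_0\xi.$$

Let $I_i$ consist of the retained samples with label $y$, with $\xi_m$ in one of the balls, and with $2/5<\beta(\xi_m)<3/5$. For these samples $|q_m-a_m|=O(\eta)$, so

$$r_i\cdot q_m=\eta\,\kappa(a_m)|r_i|^2\big(\beta(\xi_m)-\mu_m+O(\eta)\big).$$

If the left side were positive, then $\mu_m=1$ would make the right side negative. The opposite sign is excluded in the same way. Thus $r_i\cdot q_m=0$ and $1/3<\mu_m<2/3$. This proves (i), (ii) and disjointness.

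It remains to count. The function $\beta$ is $O(1/\eta)$-Lipschitz. It passes from below $0$ to above $1$ on each chord of $B_k$ that is normal to the kink hyperplane and passes near the center. So $\{0.45<\beta<0.55\}$ has volume at least $c\eta$ in the interior region swept by these chords. The label $y$ has conditional probability at least $c$.

Apply (D1) to an $O(1/\eta)$-Lipschitz cutoff of this set. For $\tau\ll\eta^2$, each ball contributes at least $c\eta n$ members of $I_i$, even after the discarded indices are removed. Finally, for each $v\perp r_i$, one of the chosen points has image $a$ with $|v\cdot a|\ge c|v|$. The samples from its ball give (iii). □

I call the samples in $I_i$ *pinned* to neuron $i$. By (iii), their features span $r_i^\perp$.

The next lemma supplies the genericity needed in (b). It is a variant of the finiteness results for generic perturbations in [4].

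**Lemma 3.3.** *Fix $n,D,\lambda,\lambda_b$ and the labels. For almost all inputs, $P^TP$ takes finitely many values on the Clarke stationary points of $F$.*

**Proof:** Fix $X$, and let $F_0$ be $F$ without the penalty on $P$. For symmetric $\Sigma$ put

$$F_\Sigma=F_0+\tfrac\lambda2\langle\Sigma,\Pi\rangle,\qquad\Pi=P^TP.$$

The function $F_0$ is locally Lipschitz and definable in the real exponential field, which is o-minimal [17]. By the projection formula of [1], the parameter space splits into finitely many definable $C^2$ manifolds $M$ with the following property. The restriction $F_0|_M$ is $C^2$, and each Clarke subgradient of $F_0$ at a point of $M$ projects onto the gradient of $F_0|_M$. A Clarke stationary point of $F_\Sigma$ in $M$ is therefore critical for $F_\Sigma|_M$.

Split the definable set of such critical pairs $(\Sigma,\theta)$ into finitely many $C^2$ cells [3]. On each cell,

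$$d\big(F_\Sigma(\theta)\big)=\tfrac\lambda2\langle\Pi,d\Sigma\rangle,\qquad\text{so}\qquad\sum_{j,k}d\Pi_{jk}\wedge d\Sigma_{jk}=0.$$

The differential of $(\Sigma,\theta)\mapsto(\Sigma,\Pi)$ thus has isotropic range, and its rank is at most $N=D(D+1)/2$. The image is a definable set of dimension at most $N$. Since $\Sigma$ ranges over an $N$-dimensional space, the fiber over almost every $\Sigma$ is finite [3].

For invertible $A$, the objective with inputs $AX$, written in the variable $PA$, is $F_\Sigma$ with $\Sigma=(A^TA)^{-1}$. The map $A\mapsto\Sigma$ is a submersion. So for every $X$ the conclusion holds at $AX$ for almost every $A$. The exceptional set of inputs is definable, hence measurable, and Fubini's theorem shows that it is null. □

### 3.3 Proof of the Main Theorem

**Proof of Theorem 3.1(a):** Lemma 3.1 gives general position on $\Omega$, and shows that $RP$ has rank $J$ there. So step 2 multiplies $R$ on the right by an invertible matrix. Steps 1 and 3 leave $R$ alone. Only step 4 needs study.

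Let $(\vartheta,q)$ be the output of step 3, with value at most $F^*+\varepsilon$, and let $R'$ be the output of step 4. I suppress the fixed variables $(b,W,P_0)$. By Lemma 3.1 and compactness, $\|R'-R\|\le\omega$, where $\omega\to0$ as $\rho\to0$. Decompose

$$R'=\Delta R+V,\qquad v_i\perp r_i,\qquad t=\|V\|,$$

where $\Delta$ is positive diagonal and $v_i$ are the rows of $V$. Suppose that $t>0$.

Expanding the quadratic term in (3.1) gives

$$\mathcal E(R,q+h)-\mathcal E(R,q)=\frac1n\sum_mf_m(h_m)+\frac1{2\eta}\langle h,K^{-1}h\rangle_n,\tag{3.2}$$

where

$$f_m(v)=\ell(q_m+v,y_m)-\ell(q_m,y_m)-g_m\cdot v.$$

The same identity holds for $R'$, with the same $g$ and with the loss computed from $R'$.

*Step 1: the rotation is small.* Choose $i$ with $|v_i|\ge t/\sqrt H$. By Lemma 3.2(iii), at least $c\eta n$ samples in $I_i$ satisfy

$$|r_i'\cdot q_m|=|v_i\cdot q_m|\ge ct.$$

Let $\sigma_m$ be the sign of $r_i'\cdot q_m$. Move these samples by $h_m=-s\sigma_mr_i$, where $s$ is a small constant times $\min(t,\eta)$. Leave the other samples fixed.

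No kink of $R'$ is crossed. By Lemma 3.2(i) and (ii), the gradient of the $R'$ loss along each segment is

$$g_m+\sigma_m\alpha_m^{\sigma_m}r_i+O(\omega+s).$$

For small $\rho$, each moved sample therefore contributes at most $-cs/n$ to the first term of (3.2) for $R'$. The quadratic term is $O(s^2/(\eta n))$ per moved sample, which is at most half of this gain. So $\mathcal E(R',\cdot)$ drops by at least $c\eta\min(t,\eta)$. It cannot drop by more than $\varepsilon$. For $\varepsilon\ll\eta^2$, it follows that

$$t=O(\varepsilon/\eta).\tag{3.3}$$

*Step 2: the rescaling is small.* On positive diagonal matrices, $\Delta\mapsto\mathcal E(\Delta R,q)$ is strongly convex with modulus at least $c\lambda$, because the logits are affine in $\Delta$. Also

$$\mathcal E(\Delta R,q)\le\mathcal E(R',q)+O(t).$$

Its values at $I$ and $\Delta$ are thus at most $F^*+O_*(\varepsilon)$, while its value at their midpoint is at least $F^*$. Hence

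$$\|\Delta-I\|=O_*(\sqrt\varepsilon).\tag{3.4}$$

*Step 3: dragging costs little.* Start at $(R',q)$ and drag all features by (2.3) in the direction $-V/t$. Let $\psi(s)$ be the value of $\mathcal E$ at time $s$, for $|s|\le t_0$. By Lemma 2.2 and $\|q\|_n=O(1)$, the function $\psi$ is $C^2$ with $\psi''=O(1/\eta)$.

Since $\psi\ge F^*$ and $\psi(0)\le F^*+\varepsilon$, Taylor's formula at $s=\pm\sqrt\varepsilon$ gives $\psi'(0)=O_*(\sqrt\varepsilon)$. At time $t$ the path reaches $(\Delta R,q+h)$, with $|h_m|=O(t|q_m|)$. Using (3.3),

$$\mathcal E(\Delta R,q+h)\le\mathcal E(R',q)+O_*(t\sqrt\varepsilon).\tag{3.5}$$

*Step 4: displacing the pinned samples costs more.* For $m\in I_i$, the number $|r'_i\cdot q_m|=O(t)$ is the smallest preactivation in absolute value. Dragging preserves this preactivation, so

$$r_i\cdot h_m=v_i\cdot q_m/\Delta_i.$$

Lemma 3.2(ii) gives $f_m(h_m)\ge c|v_i\cdot q_m|-O(t^2)$. Summing and using (iii), the pinned samples contribute at least $c\eta t-O(t^2)$ to $\frac1n\sum_mf_m(h_m)$.

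For the other samples, apply (3.2) to $h$ with its pinned entries set to zero. The left side is nonnegative, because $q$ is a global minimizer. So these samples contribute at least $-O(t^2/\eta)$. Therefore

$$\mathcal E(R,q+h)-\mathcal E(R,q)\ge c\eta t-O_*(t^2).$$

The losses for $\Delta R$ and $R$ have the same kinks. The gradient of their difference at a feature $u$ is $O(\|\Delta-I\|(1+|u|))$. Replacing $R$ by $\Delta R$ thus changes the left side by $O(\|\Delta-I\|t)$. By (3.3) and (3.4),

$$\mathcal E(\Delta R,q+h)-\mathcal E(\Delta R,q)\ge c\eta t-O_*(t\sqrt\varepsilon).\tag{3.6}$$

Combining (3.5) and (3.6) gives

$$\mathcal E(R',q)-\mathcal E(\Delta R,q)\ge t\big(c\eta-O_*(\sqrt\varepsilon)\big)>0$$

for small $\varepsilon$. This contradicts the optimality of $R'$. Hence $t=0$ and $R'=\Delta R$. □

**Proof of Theorem 3.1(b):** Take inputs for which Lemma 3.3 holds. Consider a limit point in $\Omega$ that is Clarke stationary. There are finitely many possibilities for $P^TP$, and each determines $P$ up to an orthogonal matrix on the left.

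By Theorem 2.1 the point is optimal in $P$, so Lemma 3.2 applies. Each hyperplane $r_i^\perp$ is then spanned by some of the finitely many features $Px_m$. Up to a common orthogonal map and nonzero row scalings, this leaves finitely many possibilities for $R$. So $\chi(R)$ belongs to a finite set $Z$ that depends only on the objective.

By (a), $\chi$ is constant along every run started in $\Omega$. A Clarke stationary limit point is therefore possible only if the initial cross-ratio lies in $Z$. Since $\chi$ is a submersion, these starts form a null set. □

**Proof of Theorem 3.1(c):** Define

$$\mathcal V(u)=\min\{F(\theta):\theta\in\Omega,\ \chi(R)=u\},$$

with $\mathcal V(u)=F^*+\varepsilon$ if there is no such $\theta$. This function is lower semicontinuous because $\Omega$ is compact. It is upper semicontinuous because $F$ is continuous and $\chi$ is an open map.

It takes the value $F^*$, and it equals $F^*+\varepsilon$ outside a bounded set. So it takes the value $F^*+3\varepsilon/4$ somewhere. The set

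$$\{\theta:\ F(\theta)<F^*+\varepsilon,\ \ \mathcal V(\chi(R))>F^*+\varepsilon/2\}$$

is therefore open and nonempty. Along any run started in it, (a) gives $F\ge\mathcal V(\chi(R))>F^*+\varepsilon/2$. □

## 4 Concluding Remarks

With exact block updates and rebalancing, AM reaches stationarity in every direction tangent to the projective shape of the hidden layer. For the architecture $J=C-1$, $H=2J$, this gives stationary limits on all binary problems. With three or more classes there are $(C-2)^2$ further degrees of freedom. On the noisy teacher data of Section 3, they stop moving at a level above the minimum that does not shrink as the sample grows. A run there can approach the minimum value only if it lands exactly on an optimal shape after finitely many cycles.

The results have limits. Algorithm 1 is an idealization, and I have not analyzed trajectories of the cheaper coordinate method. The constants in Theorem 3.1 are small and not explicit, and the theorem needs many more features than samples. I have not measured the effect on EEG recordings. It would be interesting to know whether exact freezing persists when the dimension is a small fraction of the sample size, and whether adding the dragging step of Proposition 2.2 improves classification in practice.
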